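\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\DeclareMathOperator{\X}{\mathbf{X}}
\DeclareMathOperator{\F}{\mathbf{F}}
\DeclareMathOperator{\G}{\mathbf{G}}
\DeclareMathOperator{\FG}{\mathbf{FG}}
\DeclareMathOperator{\Fp}{\mathbf{F_P}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\R}{\mathbin{\mathbf{R}}}
\newcommand{\rel}{\mathit{rel}}
\newcommand{\sm}{\mathit{small}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\Lo}{\mathit{Lo}}
\newcommand{\Hi}{\mathit{Hi}}
\newcommand{\obj}{\mathit{obj}}
\newcommand{\prot}{\mathit{prot}}
\newcommand{\quiet}{\mathit{quiet}}
\newcommand{\cs}{\mathit{case}}
\newcommand{\at}{\mathit{at}}
\newcommand{\st}{\mathit{start}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
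\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Assume-Guarantee PROMPT-LTL Synthesis with Unrestricted Memory
Is Undecidable under Complete Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study assume-guarantee specifications in Prompt Linear Temporal Logic
(PROMPT-LTL). One strategy, with no restriction on its memory, has to provide
a bound~$l$ on the guarantee for every bound~$k$ on the assumption, where $l$
depends on $k$ only. We prove that realizability in this sense is
$\Pi^0_1$-complete, and hence undecidable, for a single synchronous process.

The lower bound needs no hidden information. It holds with one input bit, one
output bit, and assumptions that mention only the input. It therefore extends
to every synchronous or asynchronous architecture in which a process with an
output reads a signal from the environment. For the upper bound, which allows
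hidden inputs, we give a semi-decision procedure for unrealizability. It also
shows that a realizable specification for a single synchronous process can
always be realized with $l=k^{1+o(1)}$.
\end{abstract}

\section{Introduction}

Linear Temporal Logic (LTL)~\cite{Pnu77} can demand that each request be
answered, but it cannot demand a common bound on all waiting times without
naming that bound. Parametric LTL~\cite{AELP01} and its fragment
PROMPT-LTL~\cite{KPV09} fill this gap. The latter adds an operator~$\Fp$, read
as ``within $k$ steps'', where $k$ is quantified outside the formula.

A series of results suggests that this operator has no algorithmic price.
Kupferman, Piterman, and Vardi~\cite{KPV09} showed that model checking and
synthesis have the same complexity as for LTL. Jacobs, Tentrup, and
Zimmermann~\cite{JTZ16,JTZ18} showed that synchronous distributed synthesis is
decidable for the same architectures as for LTL~\cite{FS05}.

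In many systems, however, the response time depends on the speed of the
environment. A process cannot react promptly unless, say, its scheduler is
prompt. The specification is then a pair~$\langle\varphi,\psi\rangle$ of an
assumption and a guarantee, and one asks for a strategy~$f$ with
\begin{equation}\label{eq:ag}
\forall k\ \exists l\ \forall w\in f:\qquad
(w,k)\models\varphi\ \text{ implies }\ (w,l)\models\psi .
\end{equation}
The strategy is not told the value of~$k$, just as an algorithm for partial
synchrony with unknown bounds is not told the message delay~\cite{DLS88}.
Assume-guarantee realizability was left open in~\cite{KPV09}. Jacobs et
al.~\cite{JTZ16} met it again in the form~\eqref{eq:ag} and gave a
semi-algorithm that finds finite-state solutions. They also observed that some
specifications have only infinite-state solutions, and noted that decidability
was unknown even for one process.

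\textbf{Our Contributions.}
We settle the single-process problem for strategies with unrestricted memory.
It is undecidable, even for a synchronous process that sees everything and has
one input bit and one output bit (Theorem~\ref{thm:lower}). LTL synthesis is
decidable in this setting~\cite{PR89}, so here the prompt operator costs
decidability itself.

The result is robust. The assumptions in our reduction speak about the input
only. The realizable instances are realized by polynomial-time strategies with
$l=k$, and the other instances are not realized by any strategy with any
dependence of $l$ on~$k$. Thus, no semi-algorithm like that of~\cite{JTZ16}
exists for a class of strategies that includes the polynomial-time ones. The
same holds in every architecture in which a process with an output reads a
signal from the environment (Corollary~\ref{cor:arch}).

The obstacle to such a reduction is that \eqref{eq:ag} cannot count. Since $l$
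is an arbitrary function of~$k$, a specification can only detect that one delay
is vastly longer than another. We let the environment represent counter values
by overlapping intervals of delays, colored by the value modulo four. In any
incorrect simulation, two intersecting intervals have opposite colors. The
specification cannot compare these two intervals directly. It can, however,
verify in the limit that the system keeps finding such pairs.

We then determine the exact degree of undecidability. For a single synchronous
process, possibly with hidden inputs, \emph{un}realizability is semi-decidable,
so realizability is $\Pi^0_1$-complete. The proof also shows that, whenever
\eqref{eq:ag} has a solution, it has one with $l=k\cdot 2^{O(\sqrt{\log k})}$
(Theorem~\ref{thm:upper}).

\textbf{Related Work.}
The closest earlier result is due to Fijalkow, Maubert, Murano, and
Vardi~\cite{FMMV20}, who address the question of~\cite{KPV09} and show an
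assume-guarantee synthesis problem for PROMPT-LTL to be
\textsc{2ExpTime}-complete. To our knowledge, their approach rests on regular
cost functions~\cite{CL10}, whose games allow the strategy to depend on the
bound under consideration. Example~\ref{ex:known} shows that this freedom
changes the problem. We have not compared their formal problem statement with
ours, and we do not use their result. Theorem~\ref{thm:lower} shows that no
algorithm exists when one unrestricted strategy has to satisfy~\eqref{eq:ag}.
Decidability is also known for a large class of boundedness conditions that
are evaluated separately on each play~\cite{Boj14}.

Letting one player supply numbers and the other challenge them is a standard
device. Exibard, Filiot, and Khalimov~\cite{EFK21} use it to show that games on
deterministic register automata over $(\nats,\le)$ are undecidable. Their games
become decidable when only the environment supplies numbers, as it does in our
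reduction. Repeating a simulation forever so that errors matter in the limit
appears, for instance, in Velner's work on mean-payoff games~\cite{Vel15}. Our
upper bound combines the alternating color technique~\cite{KPV09} with
first-cycle games~\cite{AR17} and with Higman's lemma~\cite{Hig52}, which is
used much as for lossy channel systems~\cite{AJ96}. The ordered list of
requirements in Section~\ref{sec:clock} follows the pattern of Davis's
determinacy proof~\cite{Dav64}.

\section{Prompt LTL}

Formulas of PROMPT-LTL over a finite set~$\mathrm{AP}$ of propositions are built
from literals using $\wedge$, $\vee$, $\X$, $\U$, $\R$, and $\Fp$. They are
evaluated on a word~$w\in(2^{\mathrm{AP}})^\omega$, a position~$n$, and a
bound~$k\in\nats$. The LTL operators have their usual meaning, and
$(w,n,k)\models\Fp\chi$ holds if $(w,n',k)\models\chi$ for some $n'$ with
$n\le n'\le n+k$. We omit $n$ when it is zero. The operators $\F$ and $\G$ are
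the usual abbreviations, and we freely negate formulas without~$\Fp$. A formula
that holds with some bound also holds with every larger bound.

\paragraph{Assume-Guarantee Realizability.}
Let $\mathrm{AP}$ be partitioned into visible inputs~$I$, hidden inputs~$H$, and
outputs~$O$. We speak of \emph{complete information} if $H=\emptyset$. A
\emph{strategy} is an arbitrary function~$f\colon(2^I)^*\to2^O$. We write
$w\in f$ if $w_n\cap O=f((w_0\cap I)\cdots(w_{n-1}\cap I))$ for all~$n$.

A strategy~$f$ \emph{satisfies} $\langle\varphi,\psi\rangle$ with
\emph{response function}~$\alpha\colon\nats\to\nats$ if, for all $k$ and all
$w\in f$, $(w,k)\models\varphi$ implies $(w,\alpha(k))\models\psi$. The
specification is \emph{realizable} if such $f$ and $\alpha$ exist. This is
exactly~\eqref{eq:ag}. A response function can always be enlarged. When we
refute one, we therefore assume that it is nondecreasing and that
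$\alpha(k)>k$.

\begin{example}\label{ex:known}
Let $O=\{o\}$, let $\varphi=\Fp o\vee\G\neg o$, and let $\psi$ be false. A
strategy that knows $k$ can falsify the assumption by first setting $o$ at
position~$k+1$. Yet the specification is not realizable, because every word
satisfies $\varphi$ with some bound.
\end{example}

\paragraph{The Alternating Color Technique.}
We use the technique of~\cite{KPV09} in a form that marks the color changes
directly. Let $r$ be a fresh proposition, and call the positions where it holds
\emph{$r$-ticks}. The LTL formula~$\rel_r(\varphi)$ is obtained from $\varphi$
by recursively replacing each subformula~$\Fp\chi$ with
\[
\neg r\U\bigl(\rel_r(\chi)\vee\X(\neg r\U\rel_r(\chi))\bigr).
\]

\begin{lemma}[cf.\ Lemma~2.1 of~\cite{KPV09}]\label{lem:ticks}
Let $w'$ be obtained from $w$ by adding $r$-ticks, and let $k\ge1$.
\begin{enumerate}
\item If distinct ticks are at distance at least~$k$ and $(w,k)\models\varphi$,
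then $w'\models\rel_r(\varphi)$.
\item If any $k$ consecutive positions contain a tick and
$w'\models\rel_r(\varphi)$, then $(w,2k)\models\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
The replacement formula holds at $n$ if, and only if, $\rel_r(\chi)$ holds at
some $n'\ge n$ such that $[n,n')$ contains at most one tick. In the first case,
this condition on $[n,n')$ follows from $n'-n\le k$. In the second case, it
implies $n'-n<2k$. All operators are monotone, so both claims follow by
induction on the formula.
\end{proof}

\section{Undecidability under Complete Information}\label{sec:lower}

The halting problem for two-counter machines started with empty counters is
$\Sigma^0_1$-complete~\cite{Min67}. This section reduces it to unrealizability.

\begin{theorem}\label{thm:lower}
Let $I=\{i\}$, $O=\{o\}$, and $H=\emptyset$. From a two-counter machine~$M$, one
can compute a specification~$\langle\varphi,\psi\rangle$ with the following
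properties.
\begin{enumerate}
\item If $M$ does not halt, then a polynomial-time computable strategy
satisfies $\langle\varphi,\psi\rangle$ with response function~$\alpha(k)=k$.
\item If $M$ halts, then $\langle\varphi,\psi\rangle$ is not realizable.
\end{enumerate}
Moreover, $o$ does not occur in $\varphi$, and $\Fp$ is applied only to the
proposition~$i$.
\end{theorem}

We first pass to games in which the environment plays numbers. We then describe
how it represents computations, and finally how the system audits them.

\subsection{Threshold Games}

A \emph{threshold game} has finite alphabets $A$ and $B$ and numerical
variables~$y_1,\dots,y_d$. In each round, Adam (the environment) picks a letter
from~$A$ and a natural number for each variable. Then Eve (the system) picks a
letter from~$B$. Both players see all moves.

\emph{Threshold formulas} are interpreted over the sequence of rounds. They are
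built with $\wedge,\vee,\X,\U,\R$ from the atoms ``Adam plays~$a$'' and ``Eve
plays~$b$'', the negations of these atoms, and the atoms~$\sm(y_j)$. The
atom~$\sm(y_j)$ holds with bound~$k$ if the current value of $y_j$ is at
most~$k$, and it is never negated. For a pair of threshold formulas,
satisfaction by a strategy of Eve with a response function is defined as above.

\begin{lemma}\label{lem:encode}
From threshold formulas~$\langle\varphi,\psi\rangle$, one can compute a
PROMPT-LTL specification over $I=\{i\}$ and $O=\{o\}$ that can be satisfied with
exactly the same response functions. It applies $\Fp$ only to~$i$. If $\varphi$
does not mention Eve's letters, then the new assumption does not mention~$o$. A
strategy of Eve that runs in polynomial time, with numbers given in unary,
yields a polynomial-time strategy.
\end{lemma}
\begin{proof}
Assume $A\subseteq\{0,1\}^p$, and fix a surjection~$\{0,1\}^q\to B$. We encode
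Adam's move~$(a_1\cdots a_p,n_1,\dots,n_d)$ by the input block
\[
110\ \ a_10\cdots a_p0\ \ 0^{n_1}10\ \cdots\ 0^{n_d}10\ \ 0^q .
\]
The outputs at the last $q$ positions of the block encode Eve's reply. In a
concatenation of blocks, $\st=i\wedge\X i$ holds exactly at the first positions
of blocks. Put
\[
\mathit{skip}(\chi)=\neg i\U(i\wedge\X\X\chi),\qquad
\at_j(\chi)=\X^{3+2p}\mathit{skip}^{j-1}(\chi)\quad(1\le j\le d+1).
\]
At the start of a block, $\at_j(\chi)$ evaluates $\chi$ at the beginning of the
field~$0^{n_j}10$, or of the final~$0^q$ if $j=d+1$. With these macros, we can
write an LTL formula~$\mathit{shape}$ over~$i$ saying that a block begins here
and is followed by a position satisfying~$\st$. Then
$\mathit{wf}=\st\wedge\G(\st\to\mathit{shape})$ says that the input is an
infinite concatenation of blocks.

We translate each threshold formula~$\theta$ into a formula~$\theta'$. Atoms on
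Adam's letter become Boolean combinations of the formulas~$\X^{2s+1}i$ for
$1\le s\le p$. Atoms on Eve's letter become Boolean combinations of the
formulas~$\at_{d+1}(\X^s o)$ for $0\le s<q$. The translation commutes with
$\wedge$ and~$\vee$, and
\begin{align*}
\sm(y_j)'&=\at_j(\Fp i), &
(\theta_1\U\theta_2)'&=(\neg\st\vee\theta_1')\U(\st\wedge\theta_2'),\\
(\X\theta)'&=\at_{d+1}(\X^q\theta'), &
(\theta_1\R\theta_2)'&=(\st\wedge\theta_1')\R(\neg\st\vee\theta_2').
\end{align*}
By induction, $\theta$ holds in a round with bound~$k$ if, and only if,
$\theta'$ holds at the start of the corresponding block with bound~$k$.

The new specification is $\langle\mathit{wf}\wedge\varphi',\psi'\rangle$. When
the last $q$ outputs of a block are chosen, the inputs read so far reveal
exactly Adam's moves up to and including the current one. Hence, strategies
translate in both directions with the same response function. The translation
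from Eve's strategy only has to parse the input.
\end{proof}

\subsection{Counting with Colored Intervals}

A \emph{counter system} is a finite directed graph with a source, which has no
incoming edges, and a distinct target, which has no outgoing edges. It operates
on counters~$x_1,x_2,x_3$ that range over~$\ints$ and start at zero. Each
edge~$e$ adds a vector~$\delta(e)\in\{-1,0,1\}^3$ and then tests a
set~$Z(e)\subseteq\{1,2,3\}$ of counters. Edges leaving the source add zero and
test all three counters. By a \emph{path} we always mean one from the source to
the target, and vertices may repeat. A path is \emph{valid} if every tested
counter is zero at the time of the test.

A two-counter machine~$M$ yields a counter system that has a valid path if, and
only if, $M$ halts. The system guesses the outcome of each branching
instruction. A guess ``$x_j=0$'' is checked by a test. After a guess
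``$x_j>0$'' and the accompanying decrement, the system loops on
$(x_j{-}1,\,x_3{+}1)$, tests $x_j$, loops on $(x_j{+}1,\,x_3{-}1)$, and
tests~$x_3$. These steps can be completed exactly if the decrement left $x_j$
nonnegative, and they restore the values of both counters.

Fix this counter system, and add a reference counter~$x_0$ that is always zero.

\paragraph{Adam's Moves.}
A \emph{claim} is a triple~$C=(\lo(C),\hi(C),c)\in\nats\times\nats\times\ints_4$.
We view it as the interval~$[\lo(C),\hi(C)]$ with \emph{color}~$c$. Two claims
\emph{meet} if their intervals intersect. They are \emph{in conflict} if they
meet and their colors differ by~$2$.

In round~$t$, Adam plays an edge~$e_t$, claims~$C_0^t,\dots,C_3^t$, and one more
number. The edge and the four colors form his letter. The nine numerical
variables are $\lo_0,\hi_0,\dots,\lo_3,\hi_3$ and~$N$. Only the value of $N$ in
round~$0$ will matter. The formula~$\prot$ states the following:
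\begin{itemize}
\item the edges form an infinite concatenation of paths;
\item the color of $C_j^t$ is the value modulo~$4$ of $x_j$ after $e_t$ on the
current path;
\item this color is $0$ whenever $j\in Z(e_t)$.
\end{itemize}
This amounts to conditions on Adam's first letter and on consecutive letters,
together with infinitely many visits to the target. So $\prot$ needs no
$\sm$-atoms.

In round~$t$, the following pairs of claims are supposed to overlap:
\begin{enumerate}
\item[(D1)] each $C_j^t$ and itself;
\item[(D2)] $C_j^t$ and $C_0^t$, for $j\in Z(e_t)$;
\item[(D3)] each $C_j^t$ and $C_j^{t+1}$, unless $e_t$ enters the target.
\end{enumerate}
For each such pair~$C,C'$, the inequalities $\lo(C)<\hi(C')$ and
$\lo(C')<\hi(C)$ are \emph{demands} of round~$t$. If all demands hold, then the
claims of each listed pair meet.

In the absence of conflicts, colors can be lifted from $\ints_4$ to~$\ints$.

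\begin{lemma}\label{lem:lift}
Let $\mathcal{C}$ be a finite set of claims with nonempty intervals, no two of
which are in conflict. There is a map~$\lambda\colon\mathcal{C}\to\ints$ such
that $\lambda(C)$ is congruent to the color of $C$ modulo~$4$, and
$|\lambda(C)-\lambda(C')|\le1$ whenever $C$ and $C'$ meet.
\end{lemma}
\begin{proof}
We define $\lambda$ in order of nondecreasing left endpoints. Let $C$ be the
next claim. The earlier claims that meet $C$ all contain~$\lo(C)$, so they meet
each other. Their set of values is therefore $\emptyset$, $\{z\}$, or
$\{z,z+1\}$ for some~$z$.

In the first case, choose any value with the right residue. In the second case,
the color of $C$ is not $z+2$ modulo~$4$, so one of $z-1,z,z+1$ fits. In the
third case, the color is neither $z+2$ nor $z+3$ modulo~$4$, so one of $z,z+1$
fits.
\end{proof}

\begin{lemma}\label{lem:conflict}
Consider a play in which $\prot$ and all demands hold. Among the claims played
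along any invalid path, two are in conflict.
\end{lemma}
\begin{proof}
Take a path of the play whose claims have no conflict, and let $\lambda$ be as
in Lemma~\ref{lem:lift}. By (D3), $\lambda(C_j^{t+1})-\lambda(C_j^t)$ lies in
$\{-1,0,1\}$. By $\prot$, it is congruent modulo~$4$ to the amount that
$e_{t+1}$ adds to~$x_j$, so it equals that amount. In particular,
$\lambda(C_0^t)$ is a constant~$z$ along the path.

If $j\in Z(e_t)$, then $C_j^t$ and $C_0^t$ meet and have the same color, so
$\lambda(C_j^t)=z$. This applies to all counters on the first edge. Hence,
$\lambda(C_j^t)-z$ is the true value of $x_j$ throughout the path, and this
value is zero at every test. The path is valid.
\end{proof}

\subsection{Detecting Conflicts in the Limit}

\paragraph{Eve's Moves.}
Eve's letter has two components. With the first, she \emph{flags} any subset of
the four claims just played. With the second, she may name one
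pair~$\gamma=(u,v)$ of \emph{slots}, where a slot is one of the sixteen interval
endpoints of two consecutive rounds. If she names $\gamma$ in round~$t+1$ and
``$u<v$'' is a demand of round~$t$, we say that she \emph{objects} to this
demand.

The edge~$e_t$ determines which pairs are demands. So there is a
formula~$\obj_\gamma$ without $\sm$-atoms that holds in round~$t$ exactly if
Eve objects to the demand~$\gamma$ of that round. Let
$\obj=\bigvee_\gamma\obj_\gamma$. For a slot~$u$, let $\sm(u)$ be the
corresponding atom, preceded by $\X$ if $u$ belongs to the second round. The
formulas
\[
\varphi_{\obj}=\neg\obj\U\bigvee_{\gamma=(u,v)}(\obj_\gamma\wedge\sm(u)),
\qquad
\psi_{\obj}=\neg\obj\U\bigvee_{\gamma=(u,v)}(\obj_\gamma\wedge\sm(v))
\]
refer to the two sides of the first demand to which Eve objects.

Next, let $\quiet$ say that Eve flags only finitely often. Let $\cs_0$ say that
she flags claims of even color infinitely often, and let
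$\cs_1=\neg\quiet\wedge\neg\cs_0$. Exactly one of these three formulas holds in
each play. Let $\mathit{flag}_{j,c}$ say that the $j$-th claim of the current
round is flagged and has color~$c$. For $c\in\ints_4$, put
\[
\Hi_c=\FG\bigwedge_j\bigl(\mathit{flag}_{j,c}\to\sm(\hi_j)\bigr),\qquad
\Lo_c=\FG\bigwedge_j\bigl(\mathit{flag}_{j,c}\to\sm(\lo_j)\bigr).
\]
The specification consists of the threshold formulas
\begin{align*}
\varphi_M&=\prot\wedge\Bigl(\varphi_{\obj}\vee\Bigl(\G\neg\obj\wedge
 \Bigl(\quiet\vee\bigvee_{b\in\{0,1\}}
 \bigl(\cs_b\wedge(\Hi_b\vee\Hi_{b+2})\bigr)\Bigr)\Bigr)\Bigr),\\
\psi_M&=\sm(N)\vee\psi_{\obj}\vee\Bigl(\G\neg\obj\wedge
 \bigvee_{b\in\{0,1\}}\bigl(\cs_b\wedge\Lo_b\wedge\Lo_{b+2}\bigr)\Bigr).
\end{align*}
Informally, Eve must either object or flag forever. In the latter case, if the
flagged intervals of one color eventually end below~$k$, then those of the
opposite color must eventually begin below~$l$. She can afford this only if
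Adam keeps offering opposite colors close to each other.

\begin{lemma}\label{lem:eve}
If there is no valid path, then Eve has a polynomial-time strategy that
satisfies $\langle\varphi_M,\psi_M\rangle$ with response
function~$\alpha(k)=k$.
\end{lemma}
\begin{proof}
Let $N_0$ be the value of $N$ in round~$0$. Eve treats every endpoint~$n$ as if
it were $\min(n,N_0)$. For $k\ge N_0$, the guarantee holds by its first
disjunct. For $k<N_0$, the replacement changes the truth value of no atom. We
may thus assume that all endpoints are at most~$N_0$. Only finitely many
distinct claims then occur in the play.

Eve plays as follows.
\begin{itemize}
\item If a demand of the previous round is false, she objects to one such
demand. Otherwise she names no pair.
\item She goes through the four current claims in order. She flags a claim~$C$
if the triple~$C$ has never been flagged, or if some claim in conflict with $C$
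has been flagged since $C$ was last flagged.
\end{itemize}
Her move is computable from the history in polynomial time. Consider a play of
this strategy that satisfies $\varphi_M$ with bound~$k$.

Suppose that Eve objects, and let $u<v$ be the first demand concerned. Then
$\varphi_{\obj}$ holds, so $u\le k$. As the demand is false, $v\le u\le k$, and
$\psi_{\obj}$ holds with bound~$k$.

Now suppose that she never objects, so that all demands hold. By
Lemma~\ref{lem:conflict}, each of the infinitely many paths contains a conflict.
Hence, there are conflicting claims $C$ and $C'$ that are both played infinitely
often, and both are flagged at least once. Assume that Eve flags only finitely
often, and that the last flag of $C$ precedes the last flag of~$C'$, say. Then
she flags $C$ again the next time it is played after that, a contradiction. So
$\quiet$ is false. By $\varphi_M$, there are $b\in\{0,1\}$ and $c\in\{b,b+2\}$
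such that $\cs_b$ and $\Hi_c$ hold with bound~$k$.

Call a claim \emph{recurrent} if it is flagged infinitely often. Eventually,
only recurrent claims are flagged. Between two flags of a claim, a conflicting
claim is flagged. Since there are finitely many claims, each recurrent claim is
therefore in conflict with a recurrent claim.

A recurrent claim~$C$ of color~$c$ satisfies $\lo(C)<\hi(C)\le k$. A recurrent
claim~$C'$ of color~$c+2$ meets a recurrent claim~$C$ of color~$c$, so
$\lo(C')\le\hi(C)\le k$. Hence, both $\Lo_b$ and $\Lo_{b+2}$ hold with
bound~$k$, and so does~$\psi_M$.
\end{proof}

\begin{lemma}\label{lem:adam}
If there is a valid path, then no strategy of Eve satisfies
$\langle\varphi_M,\psi_M\rangle$ with any response function.
\end{lemma}
\begin{proof}
Fix a strategy of Eve, a function~$\alpha$, and a valid path whose counter
values lie in $[-m,m]$. Choose natural numbers~$a_{-2m-1},\dots,a_{2m+4}$ with
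$a_{s+1}>\alpha(a_s)$ for all~$s$. Adam sets $N=a_{2m+4}$ and repeats the path
forever. He always represents the counter value~$x$ by the claim
\[
(a_{2x},\ a_{2x+3},\ x\bmod4).
\]
The play satisfies $\prot$. In each of the following cases we give a
bound~$k=a_s$ with $s\le2m+3$ such that $\varphi_M$ holds with bound~$k$ and
$\psi_M$ fails with bound~$\alpha(k)$. The disjunct~$\sm(N)$ always fails, since
$\alpha(k)<a_{2m+4}$.

First, suppose that Eve objects. Every demand compares the claims of two
values~$x,x'$ with $|x-x'|\le1$. Her first objection therefore concerns an
inequality~$a_{2x}<a_{2x'+3}$ with $2x<2x'+3$. For $k=a_{2x}$, the
formula~$\varphi_{\obj}$ holds with bound~$k$, and $\psi_{\obj}$ fails with
bound~$\alpha(k)$. The last disjunct of $\psi_M$ fails because she objects.

Second, suppose that she never objects and $\quiet$ holds. Then $k=a_0$ works.

Third, suppose that she never objects and $\cs_b$ holds. Let $x$ be the largest
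value of parity~$b$ whose claim is flagged infinitely often. Let $c=x\bmod4$ and
$k=a_{2x-1}$. A claim of color~$c+2$ that is flagged infinitely often represents
a value~$x'\le x-2$, so its right endpoint is $a_{2x'+3}\le k$. Thus,
$\Hi_{c+2}$ holds with bound~$k$, and so does~$\varphi_M$. On the other hand,
$a_{2x}>\alpha(k)$, so $\Lo_c$ and hence $\psi_M$ fail with bound~$\alpha(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It remains to remove Eve's letters from the assumption. Extend Adam's letter by
a component in~$B$, in which he is meant to repeat Eve's previous letter. In
$\varphi_M$, replace each atom ``Eve plays~$b$'' with
$\X(\text{Adam repeats }b)$. Add to $\psi_M$ the disjunct
\[
\F\bigvee_{b\in B}\bigl(\text{Eve plays }b\wedge
\X\neg(\text{Adam repeats }b)\bigr).
\]
If Adam ever repeats incorrectly, the new guarantee holds with every bound.
Otherwise, the new formulas have the same truth values as the old ones. So
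Lemma~\ref{lem:eve} remains true, and so does Lemma~\ref{lem:adam} if we let
Adam repeat correctly. Now apply Lemma~\ref{lem:encode}.
\end{proof}

The theorem carries over to the architectures of~\cite{JTZ16}. There, each
system process follows a strategy over its own inputs. In the asynchronous
model, a process~$p$ takes a step only when the environment sets a
proposition~$\mathit{sched}_p$.

\begin{corollary}\label{cor:arch}
Fix a synchronous or asynchronous architecture in which some system process has
an output and reads an output of the environment. Fix any class of strategies
that contains the polynomial-time computable ones. Then assume-guarantee
realizability in this architecture by strategies from this class is
$\Pi^0_1$-hard. In particular, it is not semi-decidable.
\end{corollary}
\begin{proof}
Let the process~$p$ read $i$ from the environment and write~$o$. Use the
specification of Theorem~\ref{thm:lower}, and add the
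conjunct~$\G\mathit{sched}_p$ to the assumption in the asynchronous case. If $M$
does not halt, then $p$ runs the strategy from the theorem on the values of~$i$
that it reads, and all other outputs are constant. Conversely, take any
solution. Schedule every process in every step, and keep the remaining signals
of the environment other than~$i$ false. The system then computes a strategy
from $i$ to~$o$ that realizes the specification of Theorem~\ref{thm:lower}, so
$M$ does not halt.
\end{proof}

\section{A Semi-Algorithm for Unrealizability}\label{sec:upper}

We return to a single synchronous process and now allow arbitrary $I$, $H$,
and~$O$. Unrealizability is a statement about all strategies and all response
functions. We show that it nevertheless has finite witnesses.

\begin{theorem}\label{thm:upper}
For a single synchronous process, possibly with hidden inputs, the set of
unrealizable assume-guarantee specifications is recursively enumerable. Every
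realizable specification is satisfied by some strategy with a response
function~$\alpha(k)=k\cdot2^{O(\sqrt{\log k})}$, where the implied constant
depends on the specification.
\end{theorem}

Fix $\langle\varphi,\psi\rangle$ and two fresh propositions $r$ and~$r'$.
Consider the words over $I\cup O\cup\{r,r'\}$ that can be extended by values
for~$H$ to a model of
\[
\rel_r(\varphi)\wedge\neg\rel_{r'}(\psi).
\]
We can compute a deterministic parity automaton~$\mathcal{D}$ for this language
by translating the formula into a B\"uchi automaton, projecting, and
determinizing~\cite{VW94,Pit07}. It has a state set~$Q$ and
priorities~$0,\dots,P$ on its transitions. It accepts if the largest priority
seen infinitely often is even. The idea is to run infinitely many copies of
$\mathcal{D}$, with slower and slower ticks, and to ask Eve to make all of them
reject.

\subsection{The Clock Game}\label{sec:clock}

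A play of the \emph{clock game} is divided into \emph{epochs}~$n=1,2,\dots$,
each consisting of rounds. A \emph{position} in epoch~$n$ consists of
\emph{rows}~$1,\dots,n$ and a \emph{spare} state in~$Q$. Row~$j$ holds a state
in~$Q$, a counter modulo~$2^j$, and a \emph{record} in $\{0,\dots,P\}$. We say
that row~$j$ is below row~$j'$ if $j<j'$. Initially, both states are the initial
state of~$\mathcal{D}$, and the counter and the record are zero. A round of
epoch~$n$ has four steps.
\begin{enumerate}
\item Eve picks an output in~$2^O$, and then Adam picks an input in~$2^I$.
\item The rows are visited in the order~$j=1,\dots,n$. The counter of row~$j$ is
incremented. If it is now nonzero, the step ends. Otherwise, row~$j$ receives an
$r$-tick, and Eve has a choice. She either ends the step, or gives row~$j$ an
$r'$-tick as well and moves on to the next row, if there is one.
\item Each row takes the transition of $\mathcal{D}$ for the input, the output,
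and its own ticks. Its record becomes the maximum of the old record and the
priority of this transition. The spare state takes the transition without ticks.
\item If row~$n$ has received an $r'$-tick, the epoch ends. The record of a row
at this moment is its \emph{score} in the epoch. All records are reset to zero.
A new row~$n+1$ is added, with a copy of the spare state and with counter and
record zero.
\end{enumerate}
In the last round of an epoch, all its rows receive both ticks, so all counters
are zero afterwards. Let $X_n\in Q^n$ list the states of the rows at the start
of epoch~$n$. The last letter of $X_n$ equals the spare state at that moment.

Fix a computable sequence of \emph{requirements}~$(j_\nu,p_\nu)_{\nu\ge1}$ with
$1\le j_\nu\le\nu$ and $p_\nu$ an even priority, in which every pair of a row
and an even priority occurs infinitely often. For $s>\nu$, requirement~$\nu$ is
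\emph{alive at~$s$} if row~$j_\nu$ has score at most~$p_\nu$ in each of the
epochs~$\nu,\dots,s-1$.

Eve's goal is to avoid two kinds of loops. A \emph{short loop} is closed when a
position occurs for the second time within one epoch. A \emph{long
loop}~$(\nu,s,t)$, where $\nu<s<t$, is closed at the start of epoch~$t$ if the
following conditions hold.
\begin{enumerate}
\item[(L1)] There is a strictly increasing
map~$h\colon\{1,\dots,s\}\to\{1,\dots,t\}$ such that $X_t(h(j))=X_s(j)$ for
all~$j$, $h(j)=j$ for $j\le\nu$, and $h(s)=t$.
\item[(L2)] Among the requirements~$1,\dots,\nu$, the same ones are alive at $s$
and at~$t$, and $\nu$ is one of them.
\item[(L3)] Row~$j_\nu$ has score~$p_\nu$ in epoch~$s$.
\end{enumerate}

\subsection{Avoiding Loops Characterizes Realizability}

We use Higman's lemma~\cite{Hig52}: in every infinite sequence of words over a
finite alphabet, some word is a scattered subword of a later one.

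\begin{lemma}\label{lem:complete}
If Eve has a strategy in the clock game that never closes a loop, then
$\langle\varphi,\psi\rangle$ is realizable with a response
function~$\alpha(k)=k\cdot2^{O(\sqrt{\log k})}$.
\end{lemma}
\begin{proof}
Adam's only moves are the inputs, so Eve's outputs define a strategy~$f$. Let
$w\in f$, and consider the corresponding play. Every epoch ends, because it has
finitely many positions and none is repeated. Let $w^j$ be $w$ together with the
ticks of row~$j$, with no ticks before epoch~$j$. From epoch~$j$ on, row~$j$
follows the run of $\mathcal{D}$ on the projection of $w^j$ that omits~$H$.

\emph{Every row rejects.}
Suppose that the largest priority seen infinitely often in row~$j$ is an even
number~$p$. The scores of row~$j$ are then eventually at most~$p$, and
infinitely often equal to~$p$. Choose $\nu$ with $(j_\nu,p_\nu)=(j,p)$ so large
that requirement~$\nu$ stays alive forever. The set of alive requirements among
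$1,\dots,\nu$ is constant from some epoch~$s_0>\nu$ on.

Among the epochs~$s\ge s_0$ in which row~$j$ has score~$p$, infinitely many
agree on the first $\nu$ letters and on the last letter of~$X_s$. Higman's
lemma, applied to the remaining middle parts, gives two such epochs~$s<t$ that
satisfy (L1). Then $(\nu,s,t)$ is a long loop, a contradiction. Consequently,
\begin{equation}\label{eq:reject}
w^j\models\rel_r(\varphi)\quad\text{implies}\quad w^j\models\rel_{r'}(\psi).
\end{equation}

\emph{The $r$-ticks are sparse.}
Let $K_j=2^{j(j+1)/2}$. Between consecutive $r$-ticks of row~$j$, its counter is
incremented $2^j$ times. For $j>1$, these increments and both ticks occur in
rounds in which row~$j-1$ has an $r$-tick. By induction, the $r$-ticks of
row~$j$ are at distance at least~$K_j$.

\emph{The $r'$-ticks are frequent.}
Let $S=|Q|(P+1)$ and $B_j=S^{S+j}K_j$. Consider $\ell$ consecutive rounds, from
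epoch~$j$ on, in which row~$j$ has no $r'$-tick. They do not end an epoch. The
rows above~$j$ receive no ticks in them, and their counters do not change. Each
of the $\ell+1$ positions involved is thus determined by the contents of
rows~$1,\dots,j$ and by one map on $Q\times\{0,\dots,P\}$. This map gives the
effect, without ticks, of the letters read since the first of these rounds. As
the positions are distinct, $\ell+1\le B_j$.

In particular, epoch~$n$ has at most $B_n$ rounds. Since $B_{n+1}\ge2B_n$, at
most $B_j$ rounds precede epoch~$j$. So any $2B_j$ consecutive positions
of~$w^j$ contain an $r'$-tick.

\emph{The response function.}
Let $(w,k)\models\varphi$, where we may assume $k\ge1$. Let $j\ge1$ be least
with $K_j\ge k$. The two parts of Lemma~\ref{lem:ticks} and \eqref{eq:reject}
give $(w,4B_j)\models\psi$. From $K_{j-1}\le k$ we obtain $K_j\le2^jk$ and
$j\le1+\sqrt{2\log_2k}$. Hence,
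$4B_j\le4S^S(2S)^jk=k\cdot2^{O(\sqrt{\log k})}$.
\end{proof}

\begin{lemma}\label{lem:sound}
If Adam can force a loop within a bounded number of rounds of the clock game,
then $\langle\varphi,\psi\rangle$ is not realizable.
\end{lemma}
\begin{proof}
Let $T$ be the finite tree of play prefixes that are consistent with Adam's
strategy, cut off when a loop is first closed. For each leaf, fix one loop that
it closes, together with a map~$h$ if the loop is long. Add a \emph{jump} from
the leaf to the ancestor at which this loop begins. This ancestor is the earlier
occurrence of the position for a short loop, and the start of epoch~$s$ for a
long loop~$(\nu,s,t)$.

Fix a strategy~$f$ and a function~$\alpha$. We construct an infinite walk
through $T$ that starts at the root. At an inner node, one round is played. The
output is the one that $f$ prescribes for all inputs of the walk so far. The
input is given by Adam's strategy, and the rule for Eve's ticks is given below.
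At a leaf, the walk follows the jump, which takes no time.

\emph{Threads.}
We give each row an identity, called a \emph{thread}, which is created when the
row is added. A short jump leaves all threads in place. A long jump moves the
thread in row~$h(j)$ to row~$j$, for each~$j$, and discards the others. The
\emph{word} of a thread consists of the inputs and outputs of the whole walk,
together with the ticks that this thread has received.

The following invariants hold. The spare state is the state of $\mathcal{D}$
after the inputs and outputs so far, without ticks. The state of a thread is the
state of $\mathcal{D}$ after its word so far. Its record is the largest priority
it has seen since the walk last started an epoch, or zero if no round has been
played since. Rounds preserve these invariants by definition, and short jumps
do not change the position. Long jumps happen when all counters and records are
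zero, and they preserve the invariants by (L1). For the spare state, this uses
$h(s)=t$.

\emph{Choosing the ticks.}
Each thread~$\theta$ gets a number~$L_\theta\ge1$ when it is created. We let Eve
give $\theta$ an $r'$-tick at exactly every $L_\theta$-th of its $r$-ticks.
Suppose that an epoch of the walk starts with the
threads~$\theta_1,\dots,\theta_n$. Each of them is new or has just received both
ticks. During this epoch, $\theta_j$ therefore receives an $r$-tick exactly once
every
\[
\prod_{m\le j}2^m\cdot\prod_{m<j}L_{\theta_m}
\]
rounds. In particular, the epoch ends.

Call this product the \emph{period} of the thread in row~$j$. It does not
involve the thread's own number. It never increases, since no thread is ever
inserted below an existing one. When $\theta$ is created, let $k_\theta$ be the
sum of its current period and the number of rounds played so far, and set
$L_\theta=\alpha(2k_\theta)$. If $\theta$ is never discarded, its word has the
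following property:
\begin{equation}\label{eq:spacing}
\parbox{0.8\textwidth}{any $k_\theta$ consecutive positions contain an $r$-tick,
and distinct $r'$-ticks are at distance at least $\alpha(2k_\theta)$.}
\end{equation}

\emph{Some thread survives and accepts.}
The walk ends infinitely many epochs. Each time, the epoch number of the current
node grows by one, and short jumps do not change this number. As $T$ is finite,
some long jump is taken infinitely often. Among these jumps, choose one, $J$,
whose loop~$(\nu,s,t)$ has the least~$\nu$. Consider a suffix of the walk that
begins just after a use of~$J$ and contains only jumps that are taken infinitely
often.

Every long jump in this suffix belongs to a loop~$(\nu',s',t')$ with
$\nu\le\nu'<s'$. So the epoch number always exceeds~$\nu$, and by (L1) the
thread~$\theta$ in row~$j_\nu$ stays there forever.

Say that a node is \emph{good} if, in the play prefix it represents,
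requirement~$\nu$ is alive at the current epoch. Short jumps do not change
whether the current node is good. By (L2), neither do the long jumps of the
suffix. A tree edge in the suffix cannot lead from a node that is not good to a
good one. The target of $J$ is good and is visited infinitely often, so all
nodes of the suffix are good. By the invariant on records, $\theta$ sees no
priority above~$p_\nu$ in the suffix.

Between two uses of~$J$, the walk goes from the target of $J$ to the leaf
of~$J$. Since jumps lead only to ancestors, it traverses every tree edge between
these two nodes. One of these edges ends epoch~$s$, with score~$p_\nu$ in
row~$j_\nu$ by (L3). Thus, $\theta$ sees $p_\nu$ infinitely often, and
$\mathcal{D}$ accepts its word.

By the definition of $\mathcal{D}$, this word extends to a model of
$\rel_r(\varphi)\wedge\neg\rel_{r'}(\psi)$. Erasing the ticks from this model
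gives a word~$w\in f$. By \eqref{eq:spacing} and Lemma~\ref{lem:ticks}, we have
$(w,2k_\theta)\models\varphi$ and $(w,\alpha(2k_\theta))\not\models\psi$. As $f$
and $\alpha$ were arbitrary, the specification is not realizable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For each~$n$, the first $n$ rounds of the clock game form a finite game that can
be constructed and solved. Either Adam can force a loop in it, or Eve can avoid
one. If Adam wins for some~$n$, the specification is unrealizable by
Lemma~\ref{lem:sound}. Otherwise, Eve's winning strategies for the finite games
form an infinite, finitely branching tree under restriction. By K\"onig's lemma,
she has one strategy that avoids loops forever, and Lemma~\ref{lem:complete}
applies. So the search for an~$n$ that Adam wins terminates exactly on the
unrealizable specifications. All other specifications are realizable with the
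stated response function.
\end{proof}

Together with Theorem~\ref{thm:lower}, this determines the degree of the problem.

\begin{corollary}
For a single synchronous process with unrestricted memory, assume-guarantee
realizability for PROMPT-LTL is $\Pi^0_1$-complete. This holds both under
complete information and with hidden inputs.
\end{corollary}

\section{Conclusion}

We have shown that no algorithm decides whether one strategy with unrestricted
memory can meet a prompt guarantee for every bound on a prompt assumption. The
proof needs no distribution, asynchrony, or hidden information. For a single
synchronous process, the problem is $\Pi^0_1$-complete: an unrealizable
specification has a finite refutation, and a realizable one has a solution with
an almost linear response function.

Our theorems do not decide the variant restricted to finite-state
implementations, for which~\cite{JTZ16} gives a semi-algorithm. Nor have we
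shown that the strategy in Theorem~\ref{thm:upper} can be chosen computable.
Finally, the reduction places prompt operators under~$\FG$ in both formulas. It
would be useful to know which restrictions on their placement make the problem
decidable.

\end{document}
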